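# Probabilistic Project Strength Is Hard to Compute Exactly under Every Symmetric Proportional Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strength of a losing project in participatory budgeting can be measured by the probability that it is funded after a given number of other projects are deleted at random. We show that proportionality itself makes this probability hard to compute exactly, already for unit costs. We consider arbitrary *symmetric* rules, that is, rules that are anonymous and neutral up to a tie-breaking order. Suppose that such a rule funds a project whenever a $\theta$ fraction of the voters approve it and nothing else. Under the Exponential Time Hypothesis, and for $\theta$ below an absolute constant, computing strength with $n$ voters and $m$ projects then requires time $(n+m)^{\Omega(1/\theta)}$. For unit costs, budget $B$, and every $\theta\ge 1/B$, a simple rule attains $(n+m)^{O(1/\theta)}$. For every symmetric rule that satisfies justified representation, the problem is also #P-hard under non-uniform polynomial-time Turing reductions.

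## 1 Introduction

In participatory budgeting, residents vote on which projects their city should fund. The usual rule, GreedyAV, takes projects in the order of their approval counts, so a majority can decide how the whole budget is spent. Proportional rules, such as Phragmén [4] and Equal Shares [20], prevent this, but their outcomes are harder to explain. Boehmer et al. [3] therefore proposed telling the proposers of rejected projects how close they came to being funded. In this paper we ask whether a rule can protect minorities and still admit an efficiently computable measure of this kind.

**Candidate Control.** Faliszewski et al. [13] derive such measures from control by deleting candidates [2]. Their probabilistic measure, which we call *strength*, is the probability that a project is funded after $r$ random other projects are removed. Their measure of rivalry is a conditional version of it. For unit costs, they show that control is easy under two greedy rules and NP-complete under Phragmén and Equal Shares. They note that their reductions also give #P-hardness of counting, except for deletion under Equal Shares, and they expect that enumeration cannot be improved much. Schierreich and Sornat [21] continue the study of the greedy rules. Counting versions of control for single-winner rules were analyzed by Wojtas et al. [22].

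These results concern particular rules, so they leave open whether a better designed proportional rule would be easy to analyze. Some combinations of axioms are known to make winner determination hard. Examples are justified representation (JR) [1] together with Pareto optimality [12], or together with consistency and neutrality [19]. Those results do not settle our question, because many symmetric JR rules find their winners in polynomial time.

**Contributions.** Call a rule *$\theta$-protective* if it funds every project that is the only approved project of at least a $\theta$ fraction of the voters. For unit costs and budget $B$, JR implies this with $\theta=1/B$. We prove the following for unit-cost elections; see also Table 1.

1. Under the Exponential Time Hypothesis (ETH), for all sufficiently small $\theta$, computing strength exactly takes time $(n+m)^{\Omega(1/\theta)}$ under *every* symmetric $\theta$-protective rule (Theorem 1).
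2. For every $\theta\ge 1/B$, some such rule attains $(n+m)^{O(1/\theta)}$ (Theorem 2). Under ETH, a symmetric rule with polynomial-time strength can therefore protect minorities of any constant size, but not of vanishing size (Corollary 1).
3. Under every symmetric JR rule, computing strength is #P-hard under non-uniform reductions (Theorem 3). For Equal Shares the reduction can be made uniform, which supplies the case set aside in [13] (Corollary 2).

| Protected fraction | Lower bound for every symmetric rule | Upper bound |
|---|---|---|
| small $\theta\ge 1/B$ | $(n+m)^{\Omega(1/\theta)}$ under ETH [Thm. 1] | $(n+m)^{O(1/\theta)}$ for a greedy rule [Thm. 2] |
| $1/B$ (implied by JR) | $(n+m)^{\Omega(B)}$ under ETH [Thm. 1]; #P-hard, non-uniformly [Thm. 3] | $(n+m)^{O(B)}$ for Phragmén and Equal Shares [Thm. 2] |

*Table 1. The complexity of computing strength exactly in unit-cost elections.*

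The lower bounds concern exact values; for a polynomial-time rule, sampling gives additive approximations. Our hard instances delete all but $B+1$ projects, so they say nothing about small $r$.

**Techniques.** A reduction for an unknown rule cannot trace how that rule runs. Instead, we start from an election in which some project $p$ loses, and we modify the ballots for as long as $p$ keeps losing. Protection forces this process to stop at a *critical election*. There, many pairs of projects each have a modification available, and any nonempty combination of these modifications makes $p$ win. The rule can then be used to test a system of binary constraints.

The idea of restricting an unknown function until it becomes a hard pattern comes from the study of counting induced subgraphs [7, 10]. In particular, Curticapean and Liu [9] use restrictions on which a graph property becomes an OR. We embed constraint systems in the manner of Marx [18] and of Curticapean et al. [8], who obtain lower bounds from average degree. For #P-hardness we follow Curticapean's use [6] of the Cai–Fürer–Immerman construction [5]. Our main technical contribution is to derive suitable critical elections from a voting axiom (Lemmas 3 and 5).

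## 2 Preliminaries

An *election* is a triple $E=(P,V,B)$. Here $P$ is a set of $m$ projects with a linear tie-breaking order, $V$ is a list of $n\ge1$ voters, and $B\ge 1$ is an integer budget. Each voter has a *ballot*, which is a possibly empty set of approved projects. Throughout the paper, every project costs one. Our lower bounds thus also apply to rules that accept arbitrary costs.

A *rule* $f$ selects a set $f(E)$ of at most $B$ *funded* projects, and the other projects *lose*. For $Q\subseteq P$, the election $E[Q]$ has the same voters and budget, with the ballots and the order restricted to $Q$. A *clone* of a project is another project with the same supporters. A *bullet voter* for $p$ is a voter with ballot $\{p\}$.

**Definition 1.** A rule is *symmetric* if permuting the voters does not change its outcome, and renaming the projects in an order-preserving way renames its outcome accordingly. It is *$\theta$-protective at budget $B$* if, in every election with budget $B$, it funds each project that has at least $\theta n$ bullet voters.

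A symmetric rule may depend on the tie-breaking order in any way. A rule satisfies *JR* if every group of at least $n/B$ voters with a commonly approved project has a member who approves a funded project. Applying this to bullet voters shows that a JR rule is $(1/B)$-protective at every budget $B$.

Two JR rules serve as examples; both break ties by the given order.

- **Phragmén.** Voters earn money at unit speed. A project is funded as soon as its supporters hold one unit in total, and their balances are then reset to zero. At most $B$ projects are funded.
- **Equal Shares.** Each voter starts with $B/n$. The *price* of a project is the least $q$ such that its supporters cover its cost when each pays the minimum of $q$ and their balance. The rule repeatedly buys an unfunded project of least price, until none is affordable.

**Strength.** For $0\le r<m$, let $\operatorname{str}_f(E,p,r)$ be the probability that $p\in f(E[P\setminus D])$, where $D$ is a uniformly random $r$-subset of $P\setminus\{p\}$. The measure is intended for losing projects. Accordingly, the problem *$f$-Strength* takes $(E,p,r)$ and asks for the answer "funded" if $p\in f(E)$, and for $\operatorname{str}_f(E,p,r)$ otherwise.

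Our reductions use only the quantity
$$\Lambda(E,p)=\bigl|\{Q\subseteq P\setminus\{p\} : |Q|=B,\ p\notin f(E[Q\cup\{p\}])\}\bigr|.$$
It is zero if $m\le B$, and otherwise equals $\binom{m-1}{B}\bigl(1-\operatorname{str}_f(E,p,m-1-B)\bigr)$. For $m=B+1$, it indicates whether $p$ loses. We first show that it can be obtained even when $p$ is funded in $E$.

**Lemma 1.** *If $f$ is symmetric, then $\Lambda(E,p)$ can be computed in polynomial time with $O(B^2)$ queries to $f$-Strength. Each queried election is $E$ with at most $3B$ clones of $p$ added.*

*Proof.* Let $E_{i,j}$ be $E$ with $i$ clones immediately before $p$ and $j$ clones immediately after it. By symmetry, whether $p$ loses in a subelection depends only on the original projects kept and on the numbers of clones kept on each side. Hence
$$\Lambda(E_{i,j},p)=\sum_{i'+j'\le B}c_{i',j'}\binom{i}{i'}\binom{j}{j'}=:\Pi(i,j),$$
where the coefficients do not depend on $i$ and $j$. So $\Pi$ is a polynomial of total degree at most $B$.

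Fix $s\in\{2B,\dots,3B\}$. The $s+1$ elections $E_{i,s-i}$ are the same election, with different clones playing the role of $p$. At most $B$ of these clones are funded. The queries therefore give $\Pi(i,s-i)$ for at least $B+1$ values of $i$, and interpolation gives $\Pi(s,0)$. Interpolating in $s$ then gives $\Pi(0,0)=\Lambda(E,p)$. ∎

**Remark 1.** The *rivalry* of $p$ and $q$ in [13] is the strength of $p$ after $q$ is removed. The proof above works with rivalry queries if we add an extra project $q$ to every queried election. All our lower bounds therefore hold for rivalry as well.

**Computational Problems.** We use three known results.

- Under ETH, there is $\delta>0$ such that 3-colorability of graphs with $\nu$ vertices and $\mu$ edges cannot be decided in time $O(2^{\delta(\nu+\mu)})$ [15].
- Counting independent sets in 3-regular graphs is #P-hard [14]. The count is multiplicative over components, so we may assume that the graph is connected.
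- Every graph of average degree at least $4\kappa$ has a $\kappa$-connected subgraph (Mader [17]).

## 3 Critical Elections

Consider an election with $B+1$ projects, one of which is $p$, and let $C=P\setminus\{p\}$. For $S\subseteq C$, an *$S$-voter* is a voter with ballot $S\cup\{p\}$. We write $\triangle$ for symmetric difference and abbreviate $T\triangle\{a\}$ to $T\triangle a$.

Let $a,b\in C$ be distinct and let $T\subseteq C$. A *switch on $\{a,b\}$ with context $T$* turns one $(T\triangle a)$-voter and one $(T\triangle b)$-voter into one $T$-voter and one $(T\triangle\{a,b\})$-voter. It preserves the number of supporters of every project. So GreedyAV ignores switches, but a protective rule cannot always do so.

**Example 1.** Let $B=2$, and let the ballots be $\{p\},\{p\},\{p,a\},\{p,b\},\{a\},\{b\}$. The outcome $\{a,b\}$ satisfies JR. A switch on $\{a,b\}$ with empty context changes the third and fourth ballots to $\{p\}$ and $\{p,a,b\}$. Now $p$ has $3=n/B$ bullet voters, so every JR rule funds it.

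**Definition 2.** An *$R$-critical election* for $f$, where $R\ge1$, consists of an election $E$ with $B+1$ projects, a project $p$, a graph $H$ on $C$, and a context $T_e$ for every edge $e$ of $H$, subject to two conditions.

1. Each edge $e=\{a,b\}$ has $R$ *reserved triples*. Each triple consists of a $(T_e\triangle a)$-voter, a $(T_e\triangle b)$-voter, and a $T_e$-voter. All reserved triples are pairwise disjoint.
2. For a set $Y$ of edges, let $E_Y$ result from applying one switch on $e$ with context $T_e$ for each $e\in Y$. Then $p$ loses in $E_Y$ if and only if $Y=\emptyset$.

Deleting edges from $H$ preserves criticality.

We use critical elections to test constraints. A *constraint system* gives every $a\in C$ a nonempty ordered set $D_a$ of *versions*. It gives every edge $\{a,b\}$ of $H$ a set of at most $R$ *conflicts* in $D_a\times D_b$. A *transversal* $c$ picks one version $c_a$ of each $a$. We write $Y(c)$ for the set of edges $\{a,b\}$ on which $(c_a,c_b)$ is a conflict.

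The *expansion* $\widehat E$ is built in two steps. First, replace each $a\in C$, at its position in the order, by a block $D_a$ of clones. Second, for each conflict $(u,u')$ on an edge $e=\{a,b\}$, take an unused reserved triple of $e$ and change it as follows:

- the $(T_e\triangle a)$-voter reverses their opinion of $u$;
- the $(T_e\triangle b)$-voter reverses their opinion of $u'$;
- the $T_e$-voter reverses their opinions of both $u$ and $u'$.

**Lemma 2.** *Let $c$ be a transversal, and identify each $c_a$ with $a$. Then $\widehat E[c\cup\{p\}]$ has the same multiset of ballots as $E_{Y(c)}$. In particular, if $f$ is symmetric, then $p$ loses in this subelection exactly when $Y(c)=\emptyset$.*

*Proof.* Consider the triple of a conflict $(u,u')$ on $e=\{a,b\}$, and write $T=T_e$. Omitting $p$, its ballots in the subelection are as follows.

| Picked by $c$ | First voter | Second voter | Third voter |
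|---|---|---|---|
| neither $u$ nor $u'$ | $T\triangle a$ | $T\triangle b$ | $T$ |
| only $u$ | $T$ | $T\triangle b$ | $T\triangle a$ |
| only $u'$ | $T\triangle a$ | $T$ | $T\triangle b$ |
| both | $T$ | $T$ | $T\triangle\{a,b\}$ |

The first three rows give the original multiset. The last row differs from it by exactly one switch. On each edge, the last row applies to one triple if the edge is in $Y(c)$, and to none otherwise. ∎

## 4 Protective Rules

### 4.1 Lower Bound

We need a critical election whose graph can carry a hard constraint system. We find one by increasing the number of bullet voters of a losing project, while a logarithmic barrier keeps all ballot types available. The edges of $H$ will be the pairs on which some switch makes progress. If $H$ were poorly connected, then switches on its non-edges could create many bullet voters, so one of them would make progress after all.

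A nonempty set $K\subseteq C$ is *connected* if $H[K]$ is connected. Two sets *touch* if they intersect or are joined by an edge of $H$. In particular, a nonempty set touches itself.

In this subsection, $k=B$ and an integer $g\ge2$ are fixed. Multiplicative constants may depend on them, but the exponents of polynomials do not.

**Lemma 3.** *Let $f$ be symmetric and $\frac1{4g}$-protective at budget $k$. For every $R\ge 1$ there are an $R$-critical election with budget $k$ and $O(R)$ voters, a nonempty family $\mathcal K$ of connected sets of its graph $H$, and rational weights $w(K)\ge0$, such that:*

1. *for every $a\in C$, the members of $\mathcal K$ containing $a$ have total weight at most $1/g$;*
2. *for every $K\in\mathcal K$, the members of $\mathcal K$ touching $K$ have total weight greater than $1/2$.*

*They can be found in time polynomial in $R$, using $O(R)$ evaluations of $f$ on elections with $k+1$ projects and $O(R)$ voters.*

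*Proof.* Take $k+1$ projects and a sufficiently large integer $M=O(R)$. For every set $S$ of projects, create $M(g-1)^{k+1-|S|}$ voters with ballot $S$. Then $n=Mg^{k+1}$, and every project has $L=n/g$ supporters. Some project $p$ loses, and we fix it.

We modify this election only by switches. We describe the current election by the distribution $x$ on $2^C$ for which there are $Lx(S)$ many $S$-voters. The initial distribution $x^0$ contains each $a\in C$ independently with probability $1/g$. Switches preserve the equalities
$$\sum_{S\ni a}x(S)=1/g\qquad(a\in C).\tag{1}$$

Set $\eta=2^{-k-3}$ and $\varepsilon=1/(16k^2)$. For a distribution $x$ with positive entries, define a potential and its gradient:
$$\Psi(x)=x(\emptyset)+\eta\sum_{S\subseteq C}\ln x(S),\qquad \varphi(S)=\mathbf 1[S=\emptyset]+\frac{\eta}{x(S)}.$$
All the logarithms are nonpositive. Hence $\Psi\le1$, and $\Psi(x)\ge\Psi(x^0)$ implies that every $x(S)$ is at least $\xi=\exp((\Psi(x^0)-1)/\eta)$. The constant $\xi>0$ depends only on $k$ and $g$.

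The *gain* of the switch on $\{a,b\}$ with context $T$ is
$$\varphi(T)+\varphi(T\triangle\{a,b\})-\varphi(T\triangle a)-\varphi(T\triangle b).$$
Let $H$ consist of the pairs that have a switch of gain at least $\varepsilon$, and fix one such switch for each edge. Replacing $T$ by $T\triangle a$ negates the gain. So on a non-edge, every gain has absolute value less than $\varepsilon$.

Suppose that $\Psi(x)\ge\Psi(x^0)$, and apply the switches of a nonempty set $Y$ of edges. Each entry of $x$ changes by at most $k^2/L$. For large $L$, all entries thus stay above $\xi/2$, where the second derivatives of $\Psi$ are bounded. By Taylor's theorem, $\Psi$ increases by at least
$$\varepsilon/L-O(1/L^2)\ge\varepsilon/(2L).$$

Start from $x^0$. As long as $p$ loses in $E_Y$ for some nonempty $Y$, move to $E_Y$ and recompute $H$. Since $\Psi\le 1$, this process stops after $O(L)$ moves, each of which needs at most $2^{k^2}$ evaluations of $f$. We choose $M$ so that also $\xi L\ge2k^2R$. Then there are enough voters for the reserved triples, and the final election is $R$-critical.

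From now on, $x$, $\varphi$, and $H$ refer to the final election. Since $p$ loses, it has fewer than $n/(4g)=L/4$ bullet voters. Thus $x(\emptyset)<1/4$.

For each connected set $K$, let $w(K)$ be the probability that $K$ is a component of $H[S]$, where $S$ is drawn from $x$. By (1), property 1 holds for every family of connected sets. Suppose, for a contradiction, that no nonempty family has property 2.

**Claim 1.** *There is a distribution $y$ on $2^C$ with $y(\emptyset)\ge1/2$ under which every connected set $K$ is a component with probability $w(K)$.*

*Proof.* Start with the family of all connected sets. Repeatedly remove a member that touches weight at most $1/2$ within the remaining family. Reversing the order of removal gives a list $K_1,K_2,\dots$ in which the sets $K_j$ with $j\le i$ that touch $K_i$ have total weight at most $1/2$.

We can therefore successively choose sets $I_i\subseteq[0,1/2)$ of measure $w(K_i)$, with $I_i$ disjoint from $I_j$ whenever $j<i$ and $K_j$ touches $K_i$. Draw $z$ uniformly from $[0,1)$, and let $y$ be the distribution of $\bigcup\{K_i:z\in I_i\}$. No two of the sets in this union touch, so they are exactly its components. The union is empty when $z\ge1/2$. ◂

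**Claim 2.** *For every $S\subseteq C$, with $K$ ranging over the components of $H[S]$,*
$$\Bigl|\varphi(S)-\varphi(\emptyset)-\sum_K\bigl(\varphi(K)-\varphi(\emptyset)\bigr)\Bigr|\le\varepsilon k^2/2.$$

*Proof.* Let $A=\{a_1,a_2,\dots\}$ and $A'=\{b_1,b_2,\dots\}$ be sets that do not touch. Add up, over all $i$ and $j$, the gains of the switches on $\{a_i,b_j\}$ with contexts $\{a_1,\dots,a_{i-1},b_1,\dots,b_{j-1}\}$. The sum telescopes to
$$\varphi(A\cup A')-\varphi(A)-\varphi(A')+\varphi(\emptyset).$$
All these pairs are non-edges, so its absolute value is at most $\varepsilon|A||A'|$. Now split off the components of $H[S]$ one at a time. Every pair of projects is used at most once. ◂

By Claim 1, the sum over components in Claim 2 has the same expectation under $x$ and under $y$. Hence
$$\sum_S\varphi(S)\bigl(y(S)-x(S)\bigr)\le\varepsilon k^2=\frac1{16}.$$
By the definition of $\varphi$, however, the left-hand side equals
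$$y(\emptyset)-x(\emptyset)+\eta\sum_S\frac{y(S)}{x(S)}-\eta2^k>\frac14-\frac18=\frac18.$$
This contradiction shows that a suitable family $\mathcal K$ exists. It can be found by the removal process of Claim 1. ∎

The family $\mathcal K$ lets us spread any graph over $H$ so that each project handles only a small part of it.

**Lemma 4.** *Let $H$, $\mathcal K$, and $w$ be as in Lemma 3, and let $G$ be a graph with $\nu$ vertices and $\mu$ edges. In polynomial time, one can assign a connected set $Z_v\subseteq C$ to every vertex $v$ of $G$ so that adjacent vertices get touching sets and every project belongs to at most*
$$d=\lceil16(\nu+\mu)/g\rceil+c_k$$
*of the sets. Here $c_k$ depends only on $k$.*

*Proof.* Let $\kappa=2^k$ and $\lambda=16\kappa$. Form a graph $F$ with $\lfloor\lambda w(K)\rfloor$ nodes labeled $K$ for each $K\in\mathcal K$. Two distinct nodes are adjacent if their labels touch. By property 1, each project occurs in the labels of at most $\lambda/g$ nodes, so $F$ has at most $\lambda k$ nodes. By property 2, $F$ is nonempty and has minimum degree at least $\lambda/2-2^k-1\ge4\kappa$.

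By Mader's theorem, $F$ has a $\kappa$-connected subgraph $F'$. By Menger's theorem, any two nodes of $F'$ are joined by $\kappa$ internally disjoint paths. The size of $F$ is bounded in terms of $k$, so we find $F'$ and these paths by exhaustive search.

Give every vertex of $G$ a *home* in $F'$, distributing the vertices evenly. Each node is the home of at most $\nu/\kappa+1$ vertices. For every pair of distinct homes, distribute the edges of $G$ between them evenly among their $\kappa$ paths. A node is interior to at most one path of each pair. It is therefore interior to the paths of at most $\mu/\kappa+(\lambda k)^2$ edges.

Assign each routed edge to one of its endpoints. Let $Z_v$ be the union of the label of the home of $v$ and the labels of the interior nodes on the paths assigned to $v$. Consecutive labels on a path touch. Hence $Z_v$ is connected, and the endpoints of a routed edge get touching sets. Vertices with the same home get intersecting sets. Finally, each project belongs to at most
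$$\frac\lambda g\Bigl(\frac{\nu+\mu}\kappa+1+(\lambda k)^2\Bigr)$$
of the sets, as required. ∎

**Theorem 1.** *Assume ETH. There are absolute constants $\gamma,\theta_0>0$ with the following property. Let $B\ge1$ and $0<\theta\le\theta_0$, and let $f$ be any symmetric rule that is $\theta$-protective at budget $B$. Then $f$-Strength on unit-cost elections with budget $B$ cannot be solved in time $O((n+m)^{\gamma/\theta})$.*

*Proof.* We may require $\theta_0\le1/8$. Put $k=B$ and $g=\lfloor1/(4\theta)\rfloor$. Then $g\ge\max\{2,1/(8\theta)\}$, and $f$ is $\frac1{4g}$-protective at budget $k$. Suppose that the stated algorithm exists. By Lemma 1, it lets us compute $\Lambda$, and hence also evaluate $f$ on elections with $k+1$ projects.

We decide whether a graph $G$ with $\nu$ vertices and $\mu$ edges is 3-colorable. The number $d$ in Lemma 4 does not depend on $H$. So we can first set $R=9^d$, then apply Lemma 3, and then obtain the sets $Z_v$ from Lemma 4.

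Let the versions of $a\in C$ be the proper 3-colorings of the subgraph of $G$ induced by $\{v:a\in Z_v\}$. There are at most $3^d$ of them. If some project has none, we reject. On an edge of $H$, two versions conflict if they disagree on a common vertex or give the same color to two adjacent vertices of $G$. Each edge has at most $R$ conflicts.

Every proper 3-coloring of $G$ restricts to a conflict-free transversal. Conversely, a conflict-free transversal gives each vertex $v$ a single color, because $Z_v$ is connected. This coloring is proper, because adjacent vertices have touching sets. By Lemma 2, $G$ is therefore 3-colorable if and only if $p$ loses for some transversal of the expansion $\widehat E$.

A set of $k$ versions is a transversal exactly when it meets all $k$ blocks. By inclusion–exclusion, the number of transversals for which $p$ loses is
$$\sum_{J\subseteq C}(-1)^{k-|J|}\,\Lambda\Bigl(\widehat E\Bigl[\{p\}\cup\bigcup_{a\in J}D_a\Bigr],\,p\Bigr).$$

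Altogether, we make $O(R)$ queries, each with $n+m=O(R)$. The running time is $O(R^{\gamma/\theta+c})$ for an absolute constant $c$. Since $16\log_29<51$ and $1/g\le8\theta$, we have $R=O(2^{408\,\theta(\nu+\mu)})$. The running time is thus
$$O\bigl(2^{408(\gamma+c\theta)(\nu+\mu)}\bigr).$$
This contradicts ETH if $\gamma$ and $\theta_0$ are chosen so that $408(\gamma+c\theta_0)\le\delta$. ∎

### 4.2 Matching Algorithms

For rational $\theta\in[1/B,1]$, define the rule *Greedy$_\theta$* as follows. Sort the projects by decreasing approval count, breaking ties by the given order. In a first pass, fund each project that has at least $\theta n$ supporters who approve no project funded so far. In a second pass, fund the remaining projects in the same order for as long as the budget permits.

The first pass is the familiar greedy procedure for JR [1, 11, 19], with threshold $\theta n$. It funds at most $1/\theta\le B$ projects, including every project with at least $\theta n$ bullet voters. So the rule is symmetric, $\theta$-protective, and computable in polynomial time.

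**Theorem 2.** *On unit-cost elections, strength can be computed in time $(n+m)^{O(1/\theta)}$ for Greedy$_\theta$, and in time $(n+m)^{O(B)}$ for Phragmén and Equal Shares.*

*Proof.* We count the sets $Q\ni p$ of size $m-r$ for which $p$ is funded in $E[Q]$.

For Greedy$_\theta$, deletions do not change the relative order of the projects. We enumerate the possible results $W$ of the first pass, where $|W|\le1/\theta$. We keep $W$ only if the first pass on $E[W]$ funds all of it. Call $c\notin W$ *harmless* if fewer than $\theta n$ of its supporters approve no earlier member of $W$. The first pass on $E[Q]$ returns $W$ exactly when $W\subseteq Q$ and all of $Q\setminus W$ is harmless.

In that case, $p$ is funded if and only if $p\in W$ or fewer than $B-|W|$ members of $Q\setminus W$ precede $p$. We enumerate how many harmless projects are kept before and after $p$. Each choice contributes a product of two binomial coefficients.

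In each round, Phragmén and Equal Shares select a project with the smallest *key*, which is its purchase time or its price. They stop when no project can be bought. The key of a project depends only on its supporters and on the sequence of projects selected so far. Hence the run on $E[Q]$ selects exactly a sequence $\omega$ if and only if three conditions hold:

- $Q$ contains all members of $\omega$;
- the run on the members of $\omega$ alone selects $\omega$;
- for each other $c\in Q$, the run on the members of $\omega$ together with $c$ selects $\omega$.

So the number of such sets $Q$ of a given size is zero or a binomial coefficient. We sum over all sequences $\omega$ of length at most $B$ that contain $p$. ∎

Under ETH, Phragmén and Equal Shares thus have the best exponent among all symmetric JR rules, up to a constant factor. We also obtain the exact boundary of polynomial-time computability.

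**Corollary 1.** *Assume ETH, and let $\theta(B)\in[1/B,1]$ for every $B$. The following are equivalent for unit-cost elections.*

1. *Some symmetric rule $f$ is $\theta(B)$-protective at every budget $B$, and $f$-Strength is solvable in polynomial time.*
2. $\inf_B\theta(B)>0$.

*Proof.* If the infimum is zero, then Theorem 1 excludes every fixed exponent. Otherwise, choose a positive rational $\theta^*$ below the infimum, and use the greedy rule with threshold $\max\{\theta^*,1/B\}$. ∎

## 5 Proportional Rules

The elections of Lemma 3 have size at least exponential in the budget. For #P-hardness we need polynomial size. When $\theta=1/B$, we can achieve this with ballots of at most four projects.

**Lemma 5.** *Let $f$ be symmetric and $(1/B)$-protective at every budget $B$. For every $\nu\ge1$, there is a $64$-critical election of size polynomial in $\nu$ whose graph $H$ contains every $\nu$-vertex graph of maximum degree three as a subgraph. Given the election, such a subgraph can be found in polynomial time.*

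*Proof.* Set
$$h=4\nu,\quad k=B=128h,\quad\rho=64k^2,\quad\Gamma=512\rho,\quad M=4h\Gamma=16k\rho.$$
Take $k+1$ projects. Create $\rho$ voters for every ballot of size one and $M$ voters for every ballot of size two. Then
$$n/k=(k+1)M/2+(k+1)\rho/k\le kM/2+M.\tag{2}$$

Fix a losing project $p$. In this proof, $x(S)$ denotes the *number* of $S$-voters. Call an election *admissible* if it results from the initial one by switches and satisfies:

- $x(S)\ge\rho$ for $|S|\le1$;
- $x(S)\le\Gamma$ for $|S|=2$;
- $x(S)=0$ for $|S|\ge4$.

The initial election is admissible. Every admissible election has $\sum_Sx(S)=\rho+kM$, and $\sum_{S\ni a}x(S)=M$ for each $a\in C$.

Among the admissible elections in which $p$ loses, choose one that maximizes $\sum_S|S|^2x(S)$. A switch on $\{a,b\}$ whose context avoids $a$ and $b$ increases this sum by two. So any nonempty collection of such switches that preserves admissibility makes $p$ win. Call a set $S$ *rich* if $x(S)\ge2\rho$.

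*Case 1: at least $16h$ singletons are rich.* Let $X$ consist of $16h$ projects with rich singletons. Join $a,b\in X$ in $H$ if $x(\{a,b\})<\Gamma$, and use the empty context. Each $a\in X$ has at most $M/\Gamma=|X|/4$ other members of $X$ as non-neighbors. Any set of these switches lowers each singleton count by at most $k\le\rho$ and raises the count of each switched pair by one. Admissibility is preserved.

*Case 2: some $t\in C$ lies in at least $h$ rich pairs.* Let $X$ consist of $h$ projects $a$ for which $\{t,a\}$ is rich. Let $H$ be complete on $X$, and use the context $\{t\}$. These switches lower only counts of rich pairs, by at most $k$ each. They raise only $x(\{t\})$ and counts of triples. Admissibility is again preserved.

In both cases, each ballot type needed for the reserved triples has at least $\rho=64k^2$ voters. So the election is $64$-critical. We embed a given graph into $H[X]$ one vertex at a time. A new vertex must avoid fewer than $\nu\le|X|/4$ used projects and at most $3|X|/4$ non-neighbors of its embedded neighbors. A choice therefore always exists.

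It remains to show that one of the two cases occurs. Suppose that neither does, and write $x_i=\sum_{|S|=i}x(S)$. Then
$$x_1\le16hM+2\rho k=\frac{(k+1)M}8,\qquad x_2\le\frac k2\,(h\Gamma+2\rho k)=\frac{3kM}{16}.$$
We have $x_0+x_1+x_2+x_3=\rho+kM$ and $x_1+2x_2+3x_3=kM$. Since $k\ge128$, it follows that
$$x_0=\rho+\frac{2kM-2x_1-x_2}3\ge\frac{25kM}{48}-\frac M{12}>\frac{kM}2+M.$$
By (2), $p$ has more than $n/k$ bullet voters and must be funded, a contradiction. ∎

The inclusion–exclusion in Theorem 1 takes $2^B$ queries, which is now too many. We replace it by the difference between two expansions that become indistinguishable as soon as one of the relevant blocks is deleted.

**Theorem 3.** *Let $f$ be a symmetric rule that satisfies JR or, more generally, is $(1/B)$-protective at every budget $B$. Then $f$-Strength on unit-cost elections is #P-hard under non-uniform polynomial-time Turing reductions. In particular, it has no polynomial-time algorithm unless the polynomial hierarchy collapses.*

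Here *non-uniform* means that the reduction receives an advice string of polynomial length, which depends only on $f$ and the input size.

*Proof.* Let $G$ be a connected 3-regular graph with $\nu$ vertices. We compute its number $\operatorname{is}(G)$ of independent sets. The advice contains the critical election $E$ of Lemma 5, with budget $k$. Embed $G$ into $H$, let $U\subseteq C$ be its vertex set, and discard all other edges of $H$.

Each project outside $U$ has one version. A project $a\in U$ has eight versions $(i,\beta)$. Here $i\in\{0,1\}$, and $\beta$ assigns elements of $\mathbb F_2$ with sum zero to the three edges at $a$.

Let $\tau$ assign an element of $\mathbb F_2$ to every edge of $G$. On an edge $e$, versions $(i,\beta)$ and $(i',\beta')$ conflict if
$$\beta_e+\beta'_e\ne\tau_e\quad\text{and}\quad(i,i')\ne(1,1).$$
Let $\widehat E^\tau$ be the resulting expansion.

A *selection* chooses, for every $a\in C$, a tuple of $j_a\ge0$ versions of $a$, with repetitions allowed and with $\sum_aj_a=k$. It defines an election from $\widehat E^\tau$ by replacing each block with the chosen tuple, in the order of the tuple. Repeated entries become clones. The selection is *losing* if $p$ loses in this election. Define the polynomial
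$$\Phi^\tau(z)=\sum_{\text{losing selections}}\ \prod_{a\in C}\frac{z_a^{j_a}}{j_a!}.$$

**Claim 3.** *For positive integers $z_a$ given in unary, $\Phi^\tau(z)$ can be computed in polynomial time with queries to $f$-Strength.*

*Proof.* Replace each block $D_a$ by $\ell_a=\lambda z_a$ consecutive copies of the whole ordered block. Consider a tuple of length $j\ge1$ with $s$ strict ascents. It occurs as a subsequence of the enlarged block exactly $\binom{\ell_a+s}j$ times. Indeed, the copy indices of an occurrence are nondecreasing, and they must increase at the $j-1-s$ non-ascents. This count is a polynomial in $\lambda$ with leading term $(\lambda z_a)^j/j!$.

By symmetry of $f$, the value of $\Lambda$ for the enlarged election is therefore a polynomial in $\lambda$ of degree at most $k$. Its coefficient of $\lambda^k$ is $\Phi^\tau(z)$. We apply Lemma 1 for $\lambda=1,\dots,k+1$ and interpolate. ◂

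**Claim 4.** *The polynomial $\Phi^\tau$ depends only on the parity $\sum_e\tau_e$. The difference $\Phi^{\rm even}-\Phi^{\rm odd}$ is divisible by $z_a$ for every $a\in U$.*

*Proof.* Let $e$ and $e'$ be distinct edges at $a$. Flipping $\beta_e$ and $\beta_{e'}$ permutes the versions of $a$. It maps the conflicts for $\tau$ to the conflicts for $\tau$ with $\tau_e$ and $\tau_{e'}$ flipped. The conflicts determine the multiset of ballots of the expansion. Moreover, $\Phi^\tau$ sums over all tuples, so it is unaffected by permutations within blocks. Flipping $\tau_e$ and $\tau_{e'}$ thus preserves $\Phi^\tau$. Since $G$ is connected, such flips link any two vectors of the same parity.

Now fix $a\in U$ and an edge $e=\{a,b\}$. Compare $\tau=0$ with the vector that equals one only on $e$. The two expansions differ only in the triples of $e$. Once $D_a$ is deleted, the ballots in the triple of a conflict $(u,u')\in D_a\times D_b$ depend only on $u'$. Every $u'$ has equally many conflicts on $e$ in the two systems, because for each $i$ exactly half of the versions $(i,\beta)$ of $a$ have $\beta_e=0$. After deleting $D_a$, the two expansions therefore have the same multiset of ballots. Hence the two polynomials agree at $z_a=0$. ◂

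Set $z_a=t$ for all $a\in U$, and let $\Delta$ be the coefficient of $t^\nu$ in $\Phi^{\rm even}-\Phi^{\rm odd}$. It is a polynomial in the remaining variables. We can evaluate it by Claim 3 and interpolation in $t$. By Claim 4, $\Delta$ equals the contribution of the selections with $j_a=1$ for all $a\in U$.

For a set $Y$ of edges, let
$$q_Y=\sum_j\ \prod_{a\in C\setminus U}\frac{z_a^{j_a}}{j_a!}.$$
The sum ranges over the vectors $(j_a)_{a\in C\setminus U}$ with total $k-\nu$ for which $p$ loses in $E_Y$ after each $a\in C\setminus U$ is replaced by $j_a$ clones. Put $q=\sum_Y(-1)^{|Y|}q_Y$. By criticality, the coefficient of $\prod_{a\in C\setminus U}z_a$ is one in $q_\emptyset$ and zero in every other $q_Y$. Thus $q$ is a nonzero polynomial.

**Claim 5.** $\Delta=2^{\nu/2+1}\cdot\operatorname{is}(G)\cdot q$.

*Proof.* Fix the bits $i$ of the chosen versions, and let $N$ be the set of edges whose endpoints both have bit one. Consider the linear map that sends the vectors $(\beta^a)_{a\in U}$ to $(\beta^a_e+\beta^b_e)_{e=\{a,b\}}$. Its image is spanned by the indicator vectors of pairs of adjacent edges. As $G$ is connected, the image consists of all vectors of even weight.

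Hence, as the vectors $\beta^a$ vary, the set $Y'=\{e:\beta^a_e+\beta^b_e\ne\tau_e\}$ ranges over all edge sets whose size has the parity of $\tau$. Each of them occurs $4^\nu/2^{3\nu/2-1}=2^{\nu/2+1}$ times. The edges with a conflict are those of $Y'\setminus N$. By Lemma 2, the fixed bits contribute
$$2^{\nu/2+1}\sum_{Y'}(-1)^{|Y'|}q_{Y'\setminus N}$$
to $\Delta$, where $Y'$ ranges over all edge sets. If $N\ne\emptyset$, then toggling one edge of $N$ cancels the terms in pairs. If $N=\emptyset$, the sum equals $q$. Finally, $N=\emptyset$ exactly when the bits describe an independent set. ◂

Repeat the construction with only the versions that have $i=0$. The same three claims show that we can evaluate $2^{\nu/2+1}q$. Dividing gives $\operatorname{is}(G)$ at any point where $q\ne0$.

By the Schwartz–Zippel lemma, a uniformly random point of $\{1,\dots,2k\}^C$ has $q\ne0$ with probability at least $1/2$. There are at most $2^{\nu^2}$ input graphs on $\nu$ vertices. By the union bound, some list of $\nu^2+1$ points contains a suitable point for each of them. We include this list in the advice, which completes the reduction.

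A polynomial-time algorithm for $f$-Strength would now give $\mathsf{P}^{\#\mathsf P}\subseteq\mathsf{P/poly}$. The polynomial hierarchy would then collapse by the Karp–Lipton theorem [16]. ∎

The advice is needed only to supply a critical election and a point where $q\ne0$. For Equal Shares we can write both down.

**Corollary 2.** *Computing strength under Equal Shares is #P-hard under deterministic polynomial-time Turing reductions, even for unit costs.*

*Proof.* Let $G$, $U$, and $\nu$ be as above. Put $A=192\nu+3$, $s=3A$, $B=2\nu$, and $n=6\nu s$. Measure money in coins, so that each voter has $4$ coins and each project costs $12s$.

The projects are $p$, the members of $U$, and $\nu$ projects without supporters. The members of $U$ have disjoint groups of $4s$ supporters. In one group $195$ voters also approve $p$, and in every other group $192$ do, for a total of $A$. There are $b=3s-48\nu-1$ bullet voters for $p$, so that $4b+A=12s-1$. All remaining ballots are empty. Let $H=G$, with empty contexts. There are enough voters to reserve $64$ triples for each edge.

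In any $E_Y$, at most three supporters of a project in $U$ approve another project in $U$. As long as $p$ is not bought, each project in $U$ therefore has price at most $12s/(4s-3)\le3+1/A$. The project $p$ has at most $10A$ supporters, so its price is at least $3.6$. Hence all of $U$ is bought first.

If $Y=\emptyset$, then all these prices equal $3$. The supporters of $p$ are left with $12s-1$ coins, and $p$ loses. If $Y\ne\emptyset$, they are left with at least
$$4(b+|Y|)+(A-2|Y|)(1-1/A)\ge12s-2+2|Y|\ge12s$$
coins, and $p$ is funded. So the election is $64$-critical.

Projects without supporters do not affect Equal Shares. Thus $q=q_\emptyset$, which is positive at the all-ones point. The reduction of Theorem 3 now needs no advice. ∎

## 6 Conclusions

Among symmetric rules, the difficulty of computing probabilistic project strength exactly cannot be avoided by designing a different proportional rule. For unit costs and under ETH, protecting minorities of a small relative size $\theta\ge1/B$ costs an exponent of $\Theta(1/\theta)$. This holds even when the protection extends only to voters who approve a single project.

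Several questions remain. We do not know whether the reduction of Theorem 3 can be made uniform for all rules, or whether symmetry can be weakened to anonymity. Our reductions also rely on cancellation, so they do not address multiplicative approximation of strength or the smallest number of deletions that gets a project funded.
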